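# An Elementary Proof of the Lavaei–Low Zero Duality Gap Criterion for Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lavaei and Low proved that the optimal power flow (OPF) problem has no duality gap if, at some dual optimum, the dual matrix has a zero eigenvalue of multiplicity two. An optimal voltage is then a complex multiple of any nonzero null vector. We give a short, self-contained proof of this theorem. It uses no lifted matrix variable, no rank argument and no duality or separation theorem. A compactness argument reduces the matrix constraint of the dual to one scalar inequality, and the scale of the optimal voltage is obtained from an infimum of ratios.**

*Index Terms*— **Power System, Optimal Power Flow, Lagrangian Duality, Linear Matrix Inequality, Finsler's Lemma.**

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest way to meet the demand of a power network within limits on generation and voltage. Power is an indefinite quadratic function of voltage, so the problem is nonconvex. Bai et al. [2] proposed a semidefinite relaxation. Lavaei and Low [1] studied the Lagrangian dual and showed that it solves OPF exactly when the optimal dual matrix has a two-dimensional null space (condition C1 below). Later exactness results are surveyed in [3].

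The proof in [1] passes through four optimization problems. It lifts the voltage to a matrix $W$, identifies the resulting relaxation with the dual of the dual, and obtains an optimal $W$ from semidefinite strong duality. Complementary slackness bounds the rank of $W$ by two, and a symmetry argument lowers the rank to one.

The simplest earlier argument known to us is the complex version of this proof, found in Bose et al. [4, Lemmas 3, 5 and 6] and Hotz and Utschick [5, Section V-B] for closely related formulations. It saves the passage from rank two to rank one, but the existence of a primal solution still comes from semidefinite strong duality. The usual elementary certificate, as in [6, Lemma 2.4], assumes that a feasible null vector is already known. Producing one is the substance of the theorem.

We produce this vector directly, in two steps whose techniques are classical. The first is the compactness argument behind Finsler's lemma [7], a lemma that is also used to perturb dual solutions in [6, Lemmas 3.4 and 3.5]. The second is the comparison of slopes in the one-dimensional step of the Hahn–Banach theorem. Both are carried out in full below. The principle that a simple extreme eigenvalue makes a convex bound exact is also old, and appears for instance in the theory of the structured singular value [8]. Our contribution is the resulting proof of the theorem of [1], in which the relaxation never appears.

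Section II states the theorem and Section III proves it. Section IV compares the proof with earlier ones, Section V treats line limits, and Section VI gives an example.

*Notations:* The imaginary unit is $\mathrm i$. The symbols $T$ and $*$ denote the transpose and the conjugate transpose, and $A\succeq0$ means that $A$ is positive semidefinite. Vector inequalities are componentwise, and $e_k$ is the $k$th standard basis vector of $\mathbf R^n$.

## II. Problem Formulation and Main Result

### A. Problem formulation

A network has $n$ buses, of which the first $m$ carry generators. Let $Y\in\mathbf C^{n\times n}$ be its admittance matrix and $P_k^d+Q_k^d\mathrm i$ the demand at bus $k$. A voltage vector $V\in\mathbf C^n$ determines the currents $I=YV$ and the required generation

$$P_k(V)+Q_k(V)\,\mathrm i:=V_kI_k^*+P_k^d+Q_k^d\,\mathrm i .$$

Let $g(V)\in\mathbf R^{6n}$ list, for $k=1,\dots,n$, the six quantities

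$$\begin{gathered}P_k^{\min}-P_k,\quad P_k-P_k^{\max},\quad Q_k^{\min}-Q_k,\quad Q_k-Q_k^{\max},\\ (V_k^{\min})^2-|V_k|^2,\quad |V_k|^2-(V_k^{\max})^2 .\end{gathered}$$

The limits are given real numbers. The voltage limits are nonnegative, and the power limits are zero for $k>m$. The cost coefficients $c_{l2},c_{l1},c_{l0}$ below are nonnegative.

**OPF:**

$$\min_{V\in\mathbf C^n}\ f(V):=\sum_{l=1}^m\left(c_{l2}P_l^2+c_{l1}P_l+c_{l0}\right)\quad\text{subject to}\quad g(V)\le0 .$$

This is the problem of [1], with the generation variables eliminated through the power balance equations.

### B. Main result

We use the dual problem exactly as defined in [1]. Its variable is $y=(x,r)$, where

$$x=(\lambda_k^{\min},\lambda_k^{\max},\bar\lambda_k^{\min},\bar\lambda_k^{\max},\mu_k^{\min},\mu_k^{\max})_{k=1}^n,\qquad r=(r_{l1},r_{l2})_{l=1}^m .$$

Put

$$\begin{gathered}\boldsymbol\lambda_k:=\lambda_k^{\max}-\lambda_k^{\min}+c_{k1}+2\sqrt{c_{k2}}\,r_{k1},\\ \bar{\boldsymbol\lambda}_k:=\bar\lambda_k^{\max}-\bar\lambda_k^{\min},\qquad \boldsymbol\mu_k:=\mu_k^{\max}-\mu_k^{\min},\end{gathered}$$

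where the last two terms of $\boldsymbol\lambda_k$ are omitted for $k>m$. With $Y_k:=e_ke_k^TY$, let

$$\begin{aligned}
\mathbf Y_k&:=\frac12\begin{bmatrix}\operatorname{Re}(Y_k+Y_k^T)&\operatorname{Im}(Y_k^T-Y_k)\\ \operatorname{Im}(Y_k-Y_k^T)&\operatorname{Re}(Y_k+Y_k^T)\end{bmatrix},\\
\bar{\mathbf Y}_k&:=-\frac12\begin{bmatrix}\operatorname{Im}(Y_k+Y_k^T)&\operatorname{Re}(Y_k-Y_k^T)\\ \operatorname{Re}(Y_k^T-Y_k)&\operatorname{Im}(Y_k+Y_k^T)\end{bmatrix},
\end{aligned}$$

and $M_k:=\operatorname{diag}(e_ke_k^T,e_ke_k^T)$. The dual matrix and the dual objective are the affine functions

$$\begin{aligned}
A(y):={}&\sum_{k=1}^n\left(\boldsymbol\lambda_k\mathbf Y_k+\bar{\boldsymbol\lambda}_k\bar{\mathbf Y}_k+\boldsymbol\mu_kM_k\right),\\
h(y):={}&\sum_{k=1}^n\Big(\lambda_k^{\min}P_k^{\min}-\lambda_k^{\max}P_k^{\max}+\boldsymbol\lambda_kP_k^d+\bar\lambda_k^{\min}Q_k^{\min}-\bar\lambda_k^{\max}Q_k^{\max}+\bar{\boldsymbol\lambda}_kQ_k^d\\
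&\qquad+\mu_k^{\min}(V_k^{\min})^2-\mu_k^{\max}(V_k^{\max})^2\Big)+\sum_{l=1}^m(c_{l0}-r_{l2}).
\end{aligned}$$

Finally, define the convex set

$$K:=\{(x,r):\ x\ge0,\ \ r_{l2}\ge r_{l1}^2\ \text{ for } l=1,\dots,m\}.$$

In [1], the inequality $r_{l2}\ge r_{l1}^2$ is written as a $2\times2$ matrix inequality.

**Dual OPF:**

$$\max_{y\in K}\ h(y)\quad\text{subject to}\quad A(y)\succeq0 .$$

The hypothesis of the theorem is the following.

**C1:** Dual OPF has an optimal solution $y^{\rm opt}=(x^{\rm opt},r^{\rm opt})$ at which the null space of the real $2n\times2n$ matrix $A^{\rm opt}:=A(y^{\rm opt})$ has dimension 2.

By the *optimality conditions* on $V$ we mean feasibility and complementary slackness:

$$g(V)\le0,\quad (x^{\rm opt})^Tg(V)=0,\quad r_{l1}^{\rm opt}=\sqrt{c_{l2}}\,P_l(V),\quad r_{l2}^{\rm opt}=(r_{l1}^{\rm opt})^2\quad(l=1,\dots,m).\tag{1}$$

**Theorem 1** (Lavaei and Low [1]): *Assume C1. Let $[U_1^T\ \ U_2^T]^T$ be any nonzero vector in the null space of $A^{\rm opt}$, and put $u:=U_1+U_2\mathrm i$.*

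1) *OPF has an optimal solution, and the optimal values of OPF and Dual OPF are equal.*
2) *There is a scalar $\zeta=\zeta_1+\zeta_2\mathrm i$ for which $V^{\rm opt}=\zeta u$ is optimal for OPF. The optimal solutions are exactly the complex multiples of $u$ that satisfy (1).*

The standing assumption C0 of [1] requires that OPF be feasible, that $V=0$ be infeasible, and that $Y$ be symmetric with a certain sign pattern. Our proof needs none of these.

## III. Direct Recovery of the Optimal Voltage

### A. Lagrangian of OPF

For $V\in\mathbf C^n$, write $U=[\operatorname{Re}V^T\ \ \operatorname{Im}V^T]^T$. Separating real and imaginary parts in $V_kI_k^*=(V^*Y_kV)^*$ gives $V_kI_k^*=U^T\mathbf Y_kU+\mathrm i\,U^T\bar{\mathbf Y}_kU$. The quadratic form of $A(y)$ is therefore

$$\Phi_y(V):=U^TA(y)U=\sum_{k=1}^n\left(\boldsymbol\lambda_k\operatorname{Re}(V_kI_k^*)+\bar{\boldsymbol\lambda}_k\operatorname{Im}(V_kI_k^*)+\boldsymbol\mu_k|V_k|^2\right).$$

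It is affine in $y$ and satisfies

$$\Phi_y(\zeta V)=|\zeta|^2\,\Phi_y(V),\qquad\zeta\in\mathbf C.\tag{2}$$

Adding $h(y)$, collecting the coefficients of $x$ and completing the square, we obtain

$$h(y)+\Phi_y(V)=f(V)+x^Tg(V)-\sum_{l=1}^m\left[\left(\sqrt{c_{l2}}\,P_l-r_{l1}\right)^2+\left(r_{l2}-r_{l1}^2\right)\right].\tag{3}$$

On $K$, the last sum is nonnegative and vanishes for a suitable $r$. The supremum of $x^Tg(V)$ over $x\ge0$ is $0$ if $g(V)\le0$ and $+\infty$ otherwise. Hence

$$F(V):=\sup_{y\in K}\left[h(y)+\Phi_y(V)\right]=\begin{cases}f(V)&\text{if }V\text{ is feasible},\\+\infty&\text{otherwise.}\end{cases}\tag{4}$$

### B. Proof of Theorem 1

Put $d:=h(y^{\rm opt})$, $\Phi^{\rm opt}:=\Phi_{y^{\rm opt}}$ and $a(y):=\Phi_y(u)$. By (4), every $V$ satisfies

$$F(V)\ \ge\ d+\Phi^{\rm opt}(V)\ \ge\ d.\tag{5}$$

Since $A^{\rm opt}\succeq0$, its null space is the zero set of $\Phi^{\rm opt}$. By (2), this set contains the real plane $\mathbf Cu$. By C1, it equals $\mathbf Cu$.

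*Step 1: If $y\in K$ and $a(y)>0$, then $h(y)\le d$.*

Suppose that $y\in K$ and $h(y)>d$. For $0<\varepsilon<1$, the point $(1-\varepsilon)y^{\rm opt}+\varepsilon y$ lies in $K$ and has objective value greater than $d$, so it violates the matrix constraint. Thus there is a unit vector $V_\varepsilon$ with

$$(1-\varepsilon)\,\Phi^{\rm opt}(V_\varepsilon)+\varepsilon\,\Phi_y(V_\varepsilon)<0 .$$

In particular, $\Phi_y(V_\varepsilon)<0$. Along some sequence $\varepsilon\to0$, the vectors $V_\varepsilon$ converge to a unit vector $V$, which satisfies $\Phi^{\rm opt}(V)\le0$ and $\Phi_y(V)\le0$. The first inequality makes $V$ a nonzero multiple of $u$. The second, with (2), then gives $a(y)\le0$.

*Step 2: There is a number $t\ge0$ such that*

$$h(y)+t\,a(y)\le d\qquad\text{for all }y\in K.\tag{6}$$

Take

$$t:=\inf\left\{\frac{d-h(z)}{a(z)}\ :\ z\in K,\ a(z)>0\right\}.\tag{7}$$

The set is nonempty, because increasing every $\mu_k^{\max}$ in $y^{\rm opt}$ by 1 gives a point $z\in K$ with $a(z)=\|u\|^2$. Step 1 gives $t\ge0$, and (6) holds by definition when $a(y)>0$.

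Now let $y,z\in K$ with $a(y)\le0<a(z)$. For every $s>-a(y)/a(z)$, the point $(y+sz)/(1+s)$ lies in $K$, and the affine function $a$ is positive there. By Step 1,

$$h(y)-d\le s\,\big(d-h(z)\big).$$

Let $s$ decrease to $-a(y)/a(z)$, and then take the infimum over $z$. This gives $h(y)-d\le-a(y)\,t$, which is (6).

*Conclusion.* By (2) and (4), inequality (6) says that $F(\sqrt t\,u)\le d$. By (4) and (5), the vector $\sqrt t\,u$ is therefore feasible and optimal, with cost $d$.

It follows that a vector $V$ is optimal exactly when both inequalities in (5) are equalities. By (3) and (4), the first is an equality exactly when (1) holds. The second is an equality exactly when $V\in\mathbf Cu$. ∎

## IV. Discussion: Structure of the Proof

### A. Comparison with the lifted proof

Even in complex variables, the earlier route to Theorem 1 requires all of the following:

- a relaxation in a matrix variable $W$;
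- a computation identifying this relaxation with the dual of Dual OPF;
- a strictly feasible point and the semidefinite strong duality theorem, including attainment;
- the relation $\operatorname{trace}(A^{\rm opt}W)=0$ and the resulting bound on the rank of $W$;
- a factorization of $W$ that returns a voltage vector.

Steps 1 and 2 replace this whole list. The only theorem of analysis they use is the compactness of the unit sphere. The lifted route does give additional information about the relaxation itself, but that information is not part of Theorem 1.

It is known, as a consequence of conic duality, that a semidefinite constraint can be replaced by a few linear inequalities without changing the optimal value; see [9, Section 2.2]. Step 1 obtains such a reduction directly from C1, before any primal solution is available. Wang and Kılınç-Karzan [10] also study exactness through the set of multipliers, and they connect that set to the relaxation by conic duality [10, Lemma 1].

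### B. Geometric structure

The map $y\mapsto(a(y),\,h(y)-d)$ sends $K$ to a convex subset of the plane that contains the origin. Step 1 says that this set misses the open positive quadrant. Step 2 finds a supporting line of slope $-t$ at the origin. Thus the squared scale of the optimal voltage is the multiplier of the single constraint $a(y)\ge0$. This agrees with the reading of C1 as a smoothness condition in [1, Section IV-B].

### C. Computing the scalar

The phase of $\zeta$ is free, since $f$ and $g$ do not depend on it. The modulus can usually be read from one equation in (1). For example, if a bus $k>m$ has nonzero demand, feasibility requires

$$|\zeta|^2\,u_k\,(Yu)_k^*=-P_k^d-Q_k^d\,\mathrm i .\tag{8}$$

Under C1, Theorem 1 guarantees a solution of (8). Its modulus is unique, so every solution gives an optimal voltage.

In general, $g(\zeta u)$ is affine in $|\zeta|^2$, and $f(\zeta u)$ is a convex polynomial of degree at most two in $|\zeta|^2$. Under C1, it therefore suffices to minimize this polynomial over an interval.

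## V. Discussion: Generalizations

Limits on line currents, voltage differences and active line flows have the form $V^*HV\le b$ with $H$ Hermitian. Each adds a term $\nu(V^*HV-b)$ to the Lagrangian (3), with a multiplier $\nu\ge0$.

A limit on apparent power has the form $|V^*NV|\le b$ with $N\in\mathbf C^{n\times n}$. It adds the term $\operatorname{Re}(w\,V^*NV)-\nu b$, with multipliers in the convex set $\{(w,\nu)\in\mathbf C\times\mathbf R:|w|\le\nu\}$.

In both cases, the supremum of the new term is $0$ when the limit holds and $+\infty$ otherwise. Enlarge $K$ by the new multipliers, add $-\nu b$ to $h$, and add the quadratic part to $\Phi_y$ and hence to $A(y)$. Then $K$ is still convex, $h$ and $\Phi_y$ are still affine in $y$, and (2) and (4) still hold. If the enlarged dual satisfies C1, the same proof shows that the duality gap is zero and that a multiple of $u$ is optimal.

## VI. Power System Example

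Join two buses by a line of unit conductance, so that $I_1=-I_2=V_1-V_2$. Bus 1 has a generator with cost $f=P_1$ and limits $0\le P_1\le1$, $|Q_1|\le1$. The only demand is $P_2^d=3/16$, and the voltage limits are $0\le|V_k|\le1$.

Take $\lambda_2^{\max}=2$ and $\mu_1^{\max}=1/8$, with all other dual variables zero. Then

$$h(y)=\tfrac14,\qquad \Phi_y(V)=\tfrac18\,|3V_1-4V_2|^2 .$$

The null space is $\mathbf Cu$ with $u=(4,3)$. Equation (8) reads $-3|\zeta|^2=-3/16$, which gives $V=(1,3/4)$ up to phase. This vector is feasible and has cost $1/4$, so $V$ and $y$ are both optimal and C1 holds. The infimum in (7) is $t=1/16$. It is attained by increasing $\mu_1^{\max}$ by 1, which lowers $h$ by 1 and raises $a$ by 16.

## VII. Conclusions

Under condition C1, zero duality gap and the recovery of an optimal voltage follow from the Lagrangian identity, one compactness argument and one infimum. The same argument applies with line limits, provided that C1 holds for the corresponding dual. Whether a given network satisfies C1 is a separate question, which this paper does not address.

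## References

[1] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, pp. 92–107, 2012. Our formulation and numbering follow the preliminary version, in which the result is Theorem 1 under condition C1.

[2] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *International Journal of Electrical Power & Energy Systems*, vol. 30, pp. 383–392, 2008.

[3] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, 2014; arXiv:1405.0814.

[4] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[5] M. Hotz and W. Utschick, "A hybrid transmission grid architecture enabling efficient optimal power flow," arXiv:1603.02480.

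[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287, version dated December 2018.

[7] P. Finsler, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen," *Commentarii Mathematici Helvetici*, vol. 9, pp. 188–192, 1936/37.

[8] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, no. 1, pp. 71–109, 1993.

[9] O. Günlük, P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke, "Sparse cuts for the positive semidefinite cone," arXiv:2603.09864, 2026.

[10] A. L. Wang and F. Kılınç-Karzan, "A geometric view of SDP exactness in QCQPs and its applications," arXiv:2011.07155.
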